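\documentclass[final,5p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{hyperref}
\biboptions{round,semicolon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{frontmatter}

\title{No Semidefinite Description of the Convex Hull of Lyapunov
Solutions for Hurwitz Companion Matrices of Order Four or More}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The solution of a continuous-time Lyapunov equation with a real Hurwitz
companion matrix and positive-semidefinite forcing is positive
semidefinite and, by a recent theorem of Wang, Colaneri and Chen,
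entrywise nonnegative. We determine how far these two statements can be
improved by further linear inequalities that hold for all such
equations of a given order $n$. For $n\leq3$ no improvement is possible.
For every $n\geq4$ there are further inequalities, and no finite system
of linear matrix inequalities captures them all, whatever its size and
its number of auxiliary variables. The obstruction is an explicit family
of inequalities on the leading $4\times4$ block, and it persists when
the forcing is fixed to be the identity. When $n$ is part of the input,
deciding whether a linear inequality holds for all solutions is
co-NP-hard. For the discrete-time equation with Schur companion matrices
and positive-semidefinite forcing, the closed convex hull of the
solutions likewise has a semidefinite description exactly when $n\leq3$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

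Let $A$ be a real Hurwitz matrix in controller companion form, and let
$Q\succeq0$. The solution of
\begin{equation}
  XA+A^{\T}X=-Q
  \label{eq:lyapunov}
\end{equation}
obeys two sets of linear inequalities that involve neither $A$ nor $Q$.
One is the classical condition $X\succeq0$. The other is
$X_{k\ell}\geq0$ for all $k,\ell$. This paper asks which other linear
inequalities of this kind exist, and whether the list can be completed.

Explicit solutions and algorithms for companion Lyapunov equations can
be found in \citet{HeinigJungnickel1986} and \citet{Betser1995}.
Entrywise nonnegativity was conjectured by Fortuna. It was proved for
real spectra by \citet{Ferrante2026} and in general by
\citet{Wang2026}. Ferrante also considered a nonlinear strengthening,
the nonnegativity of all minors, and showed that it fails in general.
Wang et al.\ showed that entrywise nonnegativity fails in discrete time
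and is restored by a Cayley transformation and a change of basis.

The main aim here is to find the limit of all linear strengthenings. We
first show that the linear inequalities satisfied by all solutions
correspond exactly to the quadratic forms that are nonnegative on the
coefficient vectors of Hurwitz polynomials of degree $n-1$. It follows
that for $n\leq3$ the theorem of Wang et al., together with
$X\succeq0$, is the complete list. For $n\geq4$ new inequalities appear,
for instance $X_{23}\geq X_{14}$. One might expect to finish the list
with a few linear matrix inequalities (LMIs), possibly involving
auxiliary variables. We prove that this is impossible for every
$n\geq4$. Any such system that all solutions satisfy also admits a
matrix that violates one of an explicit family of true inequalities.

The first convex semialgebraic sets without a semidefinite description
were found by \citet{Scheiderer2018}. Further examples include sets of
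separable states \citep{Fawzi2021} and the cones of copositive matrices
of order at least five \citep{Bodirsky2022}. The examples of Scheiderer
and Fawzi come from nonnegative polynomials that are not sums of
squares. Those of Bodirsky et al.\ come from polynomials that are
nonnegative on an orthant and are not sums of squares even when
fractional exponents are allowed. Neither kind exists among quadratic
forms in four variables, which is our setting when $n=4$. We combine
Scheiderer's idea of rescaling at a generic point with the use of
fractional exponents, and apply them along an edge of the stability
region of cubics. The edge consists of the undamped polynomials
$1+bs^2$. Two consequences concern the S-procedure with two constraints
and convex quadratic optimization over stable cubics.

A secondary aim is to treat growing order and discrete time. We show
that the closed convex hull of the solutions of order $2m+1$ has a face
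isomorphic to the cone of completely positive matrices of order $m$.
A quantitative form of the argument transfers the co-NP-hardness of
copositivity \citep{MurtyKabadi1987} to our inequalities. A related
recent result is the NP-hardness of static output-feedback
stabilization, which \citet{Lofberg2026} obtains from affine families of
polynomials. The discrete-time problem reduces to the continuous-time
one through a single change of basis that depends only on $n$.

All our negative results concern exact descriptions that are uniform
in $A$. They do not exclude good approximations, and for one given $A$
the solutions are of course described by the LMI $XA+A^{\T}X\preceq0$.

The continuous-time results are stated in Section~\ref{sec:problem}.
Section~\ref{sec:sos} contains the three lemmas behind the lower bound,
and Section~\ref{sec:proof} uses them to prove the main theorem.
Section~\ref{sec:hardness} deals with growing order and
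Section~\ref{sec:discrete} with discrete time.

\paragraph{Notation}
The space $\mathbb{S}^n$ of real symmetric $n\times n$ matrices carries
the inner product $\langle M,X\rangle:=\tr(MX)$ and the Loewner order
$\succeq$. For $\mathcal D\subseteq\mathbb{S}^n$, put
\[
  \mathcal D^*:=\{M\in\mathbb{S}^n:
  \langle M,X\rangle\geq0\text{ for all }X\in\mathcal D\}.
\]
Thus $\mathcal D^{**}$ is the closed convex cone generated by
$\mathcal D$. Let $v(s):=(1,s,\ldots,s^{n-1})^{\T}$. We identify
$p=(p_0,\ldots,p_{n-1})^{\T}\in\R^n$ with the polynomial
$p(s)=p^{\T}v(s)$, so that $(pp^{\T})_{k\ell}=p_{k-1}p_{\ell-1}$. Norms
of polynomials are norms of their coefficient vectors, and
$\mathbb{C}_+$ is the open right half-plane. For the basic properties of
semialgebraic sets and functions we refer to \citet{BCR1998}.

\section{Continuous-time problem and main results}
\label{sec:problem}

For a real Hurwitz polynomial
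$a(s)=s^n+\sigma_1s^{n-1}+\cdots+\sigma_n$, the controller companion
matrix
\[
  A=
  \begin{bmatrix}
    0&1&&0\\
     &\ddots&\ddots&\\
    0&&0&1\\
    -\sigma_n&-\sigma_{n-1}&\cdots&-\sigma_1
  \end{bmatrix}
\]
satisfies
\begin{equation}
  Av(s)=sv(s)-a(s)e_n.
  \label{eq:companion}
\end{equation}
Let $\mathcal L_n$ be the set of solutions of \eqref{eq:lyapunov} over
all such $A$ and all real $Q\succeq0$. Set
\[
  \mathcal V_n:=\mathcal L_n^*,
  \qquad
  \mathcal K_n:=\mathcal L_n^{**}.
\]
We call the elements of $\mathcal V_n$ \emph{valid}. Since
$\mathcal L_n$ is closed under nonnegative scaling, $\mathcal K_n$ is
its closed convex hull.

Let $\mathcal H_n\subset\R^n$ be the closure of the set of Hurwitz
polynomials of degree $n-1$ with positive leading coefficient. Positive
constants count as Hurwitz polynomials.

\begin{theorem}
  \label{thm:hull}
  The cone $\mathcal K_n$ consists of the finite sums of matrices
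  $pp^{\T}$ with $p\in\mathcal H_n$, and every $X\in\mathcal L_n$ is a
  sum of $n$ such matrices. Hence
  \[
    M\in\mathcal V_n
    \iff
    p^{\T}Mp\geq0\quad\text{for all }p\in\mathcal H_n.
  \]
  For any fixed $Q\succ0$, the solutions with forcing $Q$ already
  generate $\mathcal K_n$ as a closed convex cone.
\end{theorem}

A set is called \emph{representable}, or a spectrahedral shadow, if it
has the form
\begin{equation}
  \mathcal D=\{\pi(\theta):\theta\in\R^k,\ \Lambda(\theta)\succeq0\},
  \label{eq:shadow}
\end{equation}
where $\pi$ and $\Lambda$ are affine maps and $\Lambda$ takes values in
the symmetric matrices of some finite size. This covers every finite
system of LMIs and linear equations with auxiliary variables.

The obstruction to representability is built from the form
\[
  \Phi(u):=u_1^2+u_2^2+u_3^2-2u_1u_2-2u_2u_3-2u_3u_1.
\]
For $n\geq4$, $b>0$ and $\lambda\in(0,\infty)^3$, define
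$M_{b,\lambda}\in\mathbb{S}^n$ by
\begin{equation}
  p^{\T}M_{b,\lambda}p
  :=\Phi\bigl(\lambda_1(bp_0-p_2),\,\lambda_2p_1,\,
              \lambda_3(p_3-bp_1)\bigr).
  \label{eq:family}
\end{equation}
For $b=1$ and $\lambda=(1,1,1)$, the inequality
$\langle M_{b,\lambda},X\rangle\geq0$ reads
\[
  X_{11}+4X_{22}+X_{33}+X_{44}+2X_{34}
  \geq2X_{13}+2X_{14}+4X_{24}.
\]

\begin{theorem}
  \label{thm:main}
  If $n\leq3$, then
  \[
    \mathcal K_n=\{X\succeq0:X_{k\ell}\geq0\text{ for all }k,\ell\}.
  \]
  If $n\geq4$, then neither $\mathcal K_n$ nor $\mathcal V_n$ is
  representable. More precisely, the following hold for $n\geq4$.
  \begin{enumerate}
    \item[(a)] Every $M_{b,\lambda}$ is valid.
    \item[(b)] Fix $Q\succ0$. Suppose that a representable set
    $\mathcal D$ contains the solution of \eqref{eq:lyapunov} for every
    Hurwitz companion matrix $A$ of order $n$. Then
    $\langle M_{b,\lambda},X\rangle<0$ for some $X\in\mathcal D$ and
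    some $b,\lambda$.
    \item[(c)] No representable subset of $\mathcal V_n$ contains all
    the matrices $M_{b,\lambda}$.
  \end{enumerate}
\end{theorem}

By the S-lemma, the quadratic consequences of one strictly feasible
quadratic inequality are described by an LMI. The usual multiplier
condition is known to be conservative for two inequalities
\citep{PolikTerlaky2007}. The first part of the next result exhibits two
inequalities for which every other LMI condition is inexact as well.

\begin{corollary}
  \label{cor:consequences}
  Neither of the following cones is representable:
  \begin{enumerate}
    \item[(a)] the quadratic forms on $\R^4$ that are nonnegative
    whenever
    \begin{equation}
      p_0p_1\geq0,\qquad p_1p_2-p_0p_3\geq0;
      \label{eq:two}
    \end{equation}
    \item[(b)] the convex polynomials of degree at most two in
    $(p_0,p_1,p_2)$ that are nonnegative whenever
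    $s^3+p_2s^2+p_1s+p_0$ is Hurwitz.
  \end{enumerate}
\end{corollary}

Recall that a matrix is \emph{completely positive} if it is a finite sum
of matrices $rr^{\T}$ with $r$ entrywise nonnegative. By
Theorem~\ref{thm:hull}, every $X\in\mathcal L_n$ has this property. In
the other direction we have the following.

\begin{theorem}
  \label{thm:hardness}
  For $m\geq2$, the cone $\mathcal K_{2m+1}$ has an exposed face that is
  linearly isomorphic to the cone of completely positive matrices of
  order $m$. Given $n$ and a rational $M\in\mathbb{S}^n$, deciding
  whether $M$ is valid is co-NP-hard.
\end{theorem}

\section{Sums of squares: a rescaling argument}
\label{sec:sos}

The first lemma turns a representation into sum-of-squares certificates
from one finite-dimensional space. It is known; see \citet{GPT2013},
\citet[Theorem~3.4]{Scheiderer2018} and \citet{Fawzi2021}. We recall
Fawzi's proof.

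\begin{lemma}
  \label{lem:lift}
  Let $\mathcal D\subseteq\mathbb{S}^n$ be nonempty and representable.
  Then $\mathcal D^*$ is representable. Moreover, let $\Xi$ be a
  semialgebraic map from a set $\Omega_0$ into $\mathcal D$. There is a
  finite-dimensional space $\mathcal F$ of semialgebraic functions on
  $\Omega_0$ such that, for every $M\in\mathcal D^*$, the function
  $\langle M,\Xi(\cdot)\rangle$ is a sum of squares of elements of
  $\mathcal F$.
\end{lemma}

\begin{proof}
Write $\mathcal D$ as in \eqref{eq:shadow}. After restricting to its
affine hull, we may assume that
$\Sigma:=\{\theta:\Lambda(\theta)\succeq0\}$ has an interior point
$\theta_0$. The kernel of $\Lambda(\theta_0)$ is then annihilated by
every $\Lambda(\theta)$. Compressing to its orthogonal complement, we
may also assume that $\Lambda(\theta_0)\succ0$.

By semidefinite duality, $M\in\mathcal D^*$ if and only if there are
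$U\succeq0$ and $c\geq0$ with
\[
  \langle M,\pi(\theta)\rangle=\langle U,\Lambda(\theta)\rangle+c
  \qquad\text{for all }\theta.
\]
This identity is a finite set of linear equations in $(M,U,c)$, so
$\mathcal D^*$ is representable.

Choose a semialgebraic map $\theta:\Omega_0\to\Sigma$ with
$\pi\circ\theta=\Xi$. For $M\in\mathcal D^*$ we obtain
\[
  \langle M,\Xi(\zeta)\rangle
  =\bigl\lVert U^{1/2}\Lambda(\theta(\zeta))^{1/2}\bigr\rVert_F^2+c.
\]
It suffices to let $\mathcal F$ be spanned by the constant $1$ and the
entries of $\Lambda(\theta(\cdot))^{1/2}$.
\end{proof}

The functions in $\mathcal F$ are otherwise arbitrary. The next lemma
replaces them by sums of monomials. From now on,
\begin{align*}
  \Omega&:=\{(x,y,z)\in\R^3:y>0,\ z>0\},\\
  \Omega_0&:=\{(x,y,z)\in\Omega:y<x\}.
\end{align*}
Let $\mathcal R$ be the space of finite real linear combinations of the
monomials
\[
  x^jy^\beta z^\gamma,
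  \qquad j\in\{0,1,2,\ldots\},\quad\beta,\gamma\in\mathbb{Q}.
\]
These monomials are linearly independent as functions on $\Omega$. It is
essential below that the exponent of $x$ is a nonnegative integer.

\begin{lemma}
  \label{lem:rescaling}
  Let $\mathcal F$ be a finite-dimensional space of semialgebraic
  functions on $\Omega_0$. There exist $b>0$ and an integer $N\geq1$
  such that the maps
  \[
    \Gamma_\varepsilon(x,y,z)
    :=(b+\varepsilon x,\ \varepsilon y,\ \varepsilon^{N+1}z)
  \]
  have the following property. Let $\psi:\Omega\to\R$. Suppose that for
  every $\varepsilon>0$ there is a sum of squares $\psi_\varepsilon$ of
  elements of $\mathcal F$ such that
  $\psi_\varepsilon\circ\Gamma_\varepsilon=\psi$ on
  $\Gamma_\varepsilon^{-1}(\Omega_0)$. Then $\psi$ is a sum of squares
  of elements of $\mathcal R$.
\end{lemma}

\begin{proof}
\emph{Step 1: series expansions.}
This step is the classical covering argument of Jung. Take a finite
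spanning set of $\mathcal F$. Each of its members $f$ is continuous
outside the zero set of a nonzero polynomial. It also satisfies an
identity $\Pi_f(x,y,z,f(x,y,z))=0$, where $\Pi_f$ is a squarefree
polynomial of positive degree in its last variable. Let $\Delta(x,y,z)$
be the product of all the exceptional polynomials and of the leading
coefficients and discriminants of the $\Pi_f$ with respect to the last
variable. Then $\Delta\neq0$, and we can write
\[
  \Delta=z^k\Bigl(y^h\bigl(\Delta_0(x)+y\Delta_1(x,y)\bigr)
         +z\Delta_2(x,y,z)\Bigr)
\]
with integers $h,k\geq0$, polynomials $\Delta_i$, and $\Delta_0\neq0$.

Choose $b>0$ with $\Delta_0(b)\neq0$, put $N:=h+1$, and substitute
$z=y^Nw$. This gives
\[
  \Delta=y^{Nk+h}w^k\bigl(\Delta_0(x)+y\Delta_1+yw\Delta_2\bigr).
\]
For a small $\rho\in(0,b/2)$, the last factor is bounded away from zero
on the complex domain
\[
  \mathbb U:=\{|x-b|<\rho,\ \ 0<|y|<\rho,\ \ 0<|w|<\rho\}.
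\]
Let $\mathbb U_+$ be the part of $\mathbb U$ on which $x,y,w$ are real
and positive. We regard it as a subset of $\Omega_0$.

The roots of $\Pi_f$ form a finite unbranched covering of $\mathbb U$,
and $f$ is a continuous root on the connected set $\mathbb U_+$. The
fundamental group of $\mathbb U$ is $\mathbb{Z}^2$. Hence all these
coverings become trivial after the substitution $y=t_1^d$, $w=t_2^d$,
where $d$ is the factorial of the largest number of sheets. Thus $f$
extends to a holomorphic function of $(x,t_1,t_2)$ on a polydisc with
the set $t_1t_2=0$ removed.

The leading coefficient of $\Pi_f$ divides $\Delta$, so this function is
$O(|t_1t_2|^{-K})$ for some integer $K$. By the Riemann extension
theorem, its product with $(t_1t_2)^K$ is holomorphic on the whole
polydisc. Consequently, every $f\in\mathcal F$ has an absolutely
convergent expansion with real coefficients,
\begin{equation}
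  f=\sum_{j\geq0}\ \sum_{\mu,\nu\geq-K}
    c_{j\mu\nu}(x-b)^jy^{\mu/d}w^{\nu/d}
  \qquad\text{on }\mathbb U_+.
  \label{eq:expansion}
\end{equation}

\emph{Step 2: initial forms.}
In the coordinates $(x,y,w)$, the point $\Gamma_\varepsilon(x,y,z)$ is
$(b+\varepsilon x,\varepsilon y,\varepsilon z/y^N)$. For each fixed point
of $\Omega$ it lies in $\mathbb U_+$ when $\varepsilon$ is small.

If $f$ is not identically zero on $\mathbb U_+$, define its order
$\kappa$ as the least value of $j+(\mu+\nu)/d$ among the nonzero terms
of \eqref{eq:expansion}. Only finitely many terms attain this value. As
$\varepsilon\to0$, the function
$\varepsilon^{-\kappa}f\circ\Gamma_\varepsilon$ converges pointwise on
$\Omega$ to the initial form
\[
  \sum_{j+(\mu+\nu)/d=\kappa}
  c_{j\mu\nu}\,x^jy^{(\mu-N\nu)/d}z^{\nu/d}\in\mathcal R.
\]
Distinct triples $(j,\mu,\nu)$ give distinct monomials here.

Choose a basis $f_1,\ldots,f_m$ of $\mathcal F|_{\mathbb U_+}$ adapted to
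the filtration by order. This means that a nontrivial combination of
basis elements of order $\kappa$ again has order $\kappa$. Let
$\kappa_i$ be the orders and $g_i$ the initial forms. Initial forms of
equal order are linearly independent by the choice of basis, and those
of different orders share no monomial. Hence $g_1,\ldots,g_m$ are
linearly independent.

\emph{Step 3: passage to the limit.}
Let $F_\varepsilon$ be the vector with entries
$\varepsilon^{-\kappa_i}f_i\circ\Gamma_\varepsilon$. It converges
pointwise to $F:=(g_1,\ldots,g_m)^{\T}$. By hypothesis, there are
matrices $G_\varepsilon\succeq0$ with
\[
  \psi(\zeta)=F_\varepsilon(\zeta)^{\T}G_\varepsilon F_\varepsilon(\zeta)
  \qquad\text{whenever }\Gamma_\varepsilon(\zeta)\in\mathbb U_+.
\]
By linear independence, there are $\zeta_1,\ldots,\zeta_m\in\Omega$ such
that the vectors $F(\zeta_i)$ form a basis of $\R^m$. For some $c>0$ and
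all small $\varepsilon$, we then have
$\sum_iF_\varepsilon(\zeta_i)F_\varepsilon(\zeta_i)^{\T}\succeq cI$, and
therefore
\[
  c\tr G_\varepsilon\leq\sum_{i=1}^m\psi(\zeta_i).
\]
Along some sequence $\varepsilon\to0$, the matrices $G_\varepsilon$ thus
converge to a limit $G\succeq0$. It follows that $\psi=F^{\T}GF$ on all
of $\Omega$.
\end{proof}

The last lemma provides a function for which the conclusion of
Lemma~\ref{lem:rescaling} fails.

\begin{lemma}
  \label{lem:not-sos}
  The function
  \[
    \varphi(x,y,z):=\Phi\bigl(-x,\ z,\ z(x-y)\bigr)
  \]
  on $\Omega$ is not a sum of squares of elements of $\mathcal R$.
\end{lemma}

\begin{proof}
We use a Newton polygon argument, as in \citet{Reznick1978}. Suppose
that a finite combination $f$ of monomials $y^\beta z^\gamma$ is bounded
in absolute value, for all $y,z>0$, by the sum of two monomials with
exponent vectors $e'$ and $e''$. Then every exponent vector of $f$ lies
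on the segment $[e',e'']$. Otherwise there is $\nu\in\R^2$ such that
$\nu^{\T}e$ has a unique maximizer among the exponents $e$ of $f$, with
a maximum larger than $\nu^{\T}e'$ and $\nu^{\T}e''$. The bound then
fails along $(y,z)=(t^{\nu_1},t^{\nu_2})$ as $t\to\infty$.

Now assume that $\varphi$ is a sum of squares, and let $g^2$, with
$g\in\mathcal R$, be one of the summands. Since
$\Phi(u)\leq(|u_1|+|u_2|+|u_3|)^2$,
\begin{equation}
  |g(x,y,z)|\leq|x|+z+z|x-y|
  \qquad\text{on }\Omega.
  \label{eq:growth}
\end{equation}
The function $g$ is a polynomial in $x$, so it must be affine in $x$.
Write
\[
  g=g_0(y,z)+xg_1(y,z),
  \qquad
  g_2:=g_0+yg_1.
\]
Taking $x=0$, $x\to\infty$ and $x=y$ in \eqref{eq:growth} gives,
respectively,
\[
  |g_0|\leq z+yz,
  \qquad
  |yg_1|\leq y+yz,
  \qquad
  |g_2|\leq y+z.
\]
The exponents of $g_0$, $yg_1$ and $g_2$ therefore lie on three different
sides of the triangle with vertices $(0,1)$, $(1,1)$ and $(1,0)$.

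Because $g_2=g_0+yg_1$, a monomial that occurs in one of the three
functions also occurs in another. Its exponent lies on two sides and is
thus a vertex. Furthermore, $yz$ does not occur in $g_2$. Hence
\[
  g_0=c_2z-c_3yz,
  \qquad
  yg_1=-c_1y+c_3yz
\]
for some real constants $c_i$. Equivalently, $g=c^{\T}u$ with
$u=(-x,z,z(x-y))^{\T}$.

As $(x,y,z)$ ranges over $\Omega$, the vector $u$ fills the nonempty open
set $\{u_2>0,\ u_3<-u_1u_2\}$. On this set, and hence on all of $\R^3$,
the form $\Phi$ is a sum of squares of linear forms. This contradicts
$\Phi(1,1,1)=-3$.
\end{proof}

\section{Proof of the continuous-time results}
\label{sec:proof}

We first record some standard facts about $\mathcal H_n$. Its elements
have nonnegative coefficients. A nonzero $p\in\R^n$ belongs to
$\mathcal H_n$ if and only if its leading coefficient is positive and it
has no zero in $\mathbb{C}_+$. Necessity follows from the continuity of
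zeros. For sufficiency, approximate $p$ by
$p(s+\varepsilon)(1+\varepsilon s)^{n-1-\deg p}$. In particular,
$\mathcal H_{n-1}\subset\mathcal H_n$.

By the Routh--Hurwitz criterion \citep{Gantmacher1959}, $\mathcal H_n$ is
the nonnegative orthant for $n\leq3$, and a cubic with positive
coefficients is Hurwitz if and only if $p_1p_2>p_0p_3$. For every
$n\geq4$, the elements of $\mathcal H_n$ satisfy \eqref{eq:two}, because
$p_1p_2-p_0p_3$ is the second Hurwitz determinant of the reversed
polynomial.

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
Let $\mathcal C$ be the set of finite sums of $pp^{\T}$ with
$p\in\mathcal H_n$. It is the cone over a compact convex set of matrices
of trace one, and so it is closed.

We first prove $\mathcal L_n\subseteq\mathcal C$. The argument is a
variant of the classical localization of the zeros of orthogonal
polynomials \citep{Fejer1922}. Let $Q\succ0$, so that $X\succ0$. Write
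$X=LL^{\T}$ with $L$ upper triangular and with positive diagonal. The
$j$th column of $L$ is a polynomial $q_j$ of degree $j-1$ with positive
leading coefficient, and $X=\sum_jq_jq_j^{\T}$.

Set $D:=L^{\T}AL^{-\T}$. This matrix vanishes above its first
superdiagonal, and
\[
  D+D^{\T}=-L^{-1}QL^{-\T}\prec0.
\]
By \eqref{eq:companion}, the vector $q(s):=L^{\T}v(s)$, whose entries
are the $q_j(s)$, satisfies
\[
  Dq(s)=sq(s)-L_{nn}a(s)e_n.
\]
Suppose that $q_{j+1}(\zeta)=0$, where $1\leq j\leq n-1$. The first $j$
rows of this identity show that $\zeta$ is an eigenvalue of the leading
$j\times j$ block of $D$. The eigenvector is
$(q_1(\zeta),\ldots,q_j(\zeta))^{\T}$, which is nonzero because $q_1$ is
a positive constant. The block has negative-definite symmetric part, so
$\operatorname{Re}\zeta<0$. Thus every $q_j$ lies in $\mathcal H_n$.

For $Q\succeq0$, apply this to $Q+\varepsilon I$ and let
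$\varepsilon\to0$. The factors remain bounded because
$\lVert L\rVert_F^2=\tr X$, and a limit point gives a decomposition with
$n$ terms.

Conversely, fix $Q\succ0$ and a monic Hurwitz polynomial $p$ of degree
$n-1$. For $\varepsilon\geq0$, let $A_\varepsilon$ be the companion
matrix of $(s+\varepsilon)p(s)$. For $\varepsilon>0$, let
$X_\varepsilon$ be the corresponding solution. Since $v(-\varepsilon)$ is
an eigenvector of $A_\varepsilon$,
\[
  v(-\varepsilon)^{\T}X_\varepsilon v(-\varepsilon)
  =\frac{v(-\varepsilon)^{\T}Qv(-\varepsilon)}{2\varepsilon}.
\]
Hence $\tr X_\varepsilon\to\infty$ as $\varepsilon\to0$, and every limit
point $Y$ of $X_\varepsilon/\tr X_\varepsilon$ satisfies
$YA_0+A_0^{\T}Y=0$.

The eigenvalues of the operator $Y\mapsto YA_0+A_0^{\T}Y$ are the
pairwise sums of the eigenvalues of $A_0$. Exactly one of these sums is
zero, so the kernel is one-dimensional. It contains $pp^{\T}$, because
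\eqref{eq:companion} gives $p^{\T}A_0=0$. Therefore
$Y=pp^{\T}/\lVert p\rVert_2^2$. The closed convex cone generated by the
solutions with forcing $Q$ thus contains $\mathcal C$. It is contained in
$\mathcal K_n\subseteq\mathcal C$, so the three cones coincide.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n\leq3$. By Theorem~\ref{thm:hull}, a matrix is valid if and only if
its quadratic form is nonnegative on the nonnegative orthant. By
\citet{Diananda1962}, every such matrix of order at most four is the sum
of a positive-semidefinite and an entrywise nonnegative matrix. Taking
dual cones gives the formula for $\mathcal K_n$. From now on let
$n\geq4$.

(a) We show that \eqref{eq:family} is nonnegative for every $p$
satisfying \eqref{eq:two}. The form $\Phi$ is symmetric, and
\begin{equation}
  \Phi(u)=(u_1+u_2-u_3)^2-4u_1u_2.
  \label{eq:phi-square}
\end{equation}
It can therefore be negative only if its three arguments are nonzero
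and have the same sign. Replacing $p$ by $-p$ if necessary, we would then
have
\[
  bp_0-p_2>0,\qquad p_1>0,\qquad p_3-bp_1>0.
\]
The first inequality in \eqref{eq:two} gives $p_0\geq0$. In the identity
\[
  p_1(bp_0-p_2)+p_0(p_3-bp_1)+(p_1p_2-p_0p_3)=0,
\]
the first term is then positive and the other two are nonnegative. This
is impossible, so $M_{b,\lambda}$ is valid by Theorem~\ref{thm:hull}.

(b) Suppose that every $M_{b,\lambda}$ belongs to $\mathcal D^*$. The
cone $\mathcal D^{**}$ has the same dual as $\mathcal D$. It is
representable by Lemma~\ref{lem:lift}, and it contains $\mathcal K_n$ by
Theorem~\ref{thm:hull}.

For $\zeta=(x,y,z)\in\Omega_0$, consider the cubic
\[
  P_\zeta(s):=1+zs+xs^2+z(x-y)s^3.
\]
Its coefficients are positive and satisfy $p_1p_2-p_0p_3=yz>0$. Hence
$P_\zeta\in\mathcal H_n$ and
\[
  \Xi(\zeta):=P_\zeta P_\zeta^{\T}\in\mathcal D^{**}.
\]
Let $\mathcal F$ be the space given by Lemma~\ref{lem:lift} for
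$\mathcal D^{**}$ and $\Xi$. Let $b$ and $N$ be given by
Lemma~\ref{lem:rescaling} for $\mathcal F$. For $\varepsilon>0$, set
\[
  \lambda(\varepsilon)
  :=(\varepsilon^{-1},\varepsilon^{-N-1},\varepsilon^{-N-2}),
  \qquad
  \psi_\varepsilon:=\langle M_{b,\lambda(\varepsilon)},\Xi(\cdot)\rangle.
\]
Each $\psi_\varepsilon$ is a sum of squares of elements of $\mathcal F$.
The cubic attached to the point $\Gamma_\varepsilon(x,y,z)$ satisfies
\begin{gather*}
  bp_0-p_2=-\varepsilon x,
  \qquad
  p_1=\varepsilon^{N+1}z,\\
  p_3-bp_1=\varepsilon^{N+2}z(x-y).
\end{gather*}
Thus $\psi_\varepsilon\circ\Gamma_\varepsilon=\varphi$ on
$\Gamma_\varepsilon^{-1}(\Omega_0)$. By Lemma~\ref{lem:rescaling},
$\varphi$ is a sum of squares of elements of $\mathcal R$. This
contradicts Lemma~\ref{lem:not-sos}.

(c) Suppose that a representable set $\mathcal E\subseteq\mathcal V_n$
contains every $M_{b,\lambda}$. Then $\mathcal E^*$ is representable,
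contains $\mathcal L_n$, and satisfies all the inequalities
$\langle M_{b,\lambda},X\rangle\geq0$. This contradicts (b).

Finally, (a) and (b) show that $\mathcal K_n$ is not representable, and
(a) and (c) show the same for $\mathcal V_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consequences}]
The first cone is contained in $\mathcal V_4$, because \eqref{eq:two}
holds on $\mathcal H_4$. It contains every $M_{b,\lambda}$ by the proof of
Theorem~\ref{thm:main}(a).

Homogenization with the variable $p_3$ identifies the second cone with
the set of those $M\in\mathcal V_4$ whose quadratic form is nonnegative
on the hyperplane $p_3=0$. On that hyperplane, the last two arguments of
$\Phi$ in \eqref{eq:family} have the product
$-b\lambda_2\lambda_3p_1^2\leq0$. By \eqref{eq:phi-square} and symmetry,
the second cone also contains every $M_{b,\lambda}$. In both cases the
claim follows from Theorem~\ref{thm:main}(c).
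\end{proof}

\begin{remark}
\label{rem:continuum}
In order four, a one-parameter continuum of LMIs does suffice. Let
$J_b\in\R^{4\times3}$ have the columns $1+bs^2$, $s+bs^3$ and $s$. The
Hurwitz cubics with positive coefficients are exactly the vectors $J_br$
with $b>0$ and $r\in(0,\infty)^3$. By Diananda's theorem,
$M\in\mathcal V_4$ if and only if, for every $b>0$, the matrix
$J_b^{\T}MJ_b$ is the sum of a positive-semidefinite and an entrywise
nonnegative matrix.
\end{remark}

\begin{remark}
\label{rem:adjugate}
The same limit applies to the key lemma of \citet{Wang2026}. For
$C\in\R^{n\times n}$ with $C+C^{\T}\succeq0$, write
$\operatorname{adj}(I+tC)=\sum_kt^kT_k$. Their lemma says that every
$T_kT_\ell^{\T}$ has positive-semidefinite symmetric part. In fact, a
symmetric matrix $M$ satisfies
\[
  \sum_{k,\ell=1}^nM_{k\ell}T_{k-1}T_{\ell-1}^{\T}\succeq0
\]
for all such $C$ if and only if $M\in\mathcal V_n$.

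To see this, let $x$ be a unit vector. Their dimension reduction writes
the kernel
$x^{\T}\operatorname{adj}(I+tC)\operatorname{adj}(I+sC)^{\T}x$ as
$d(t)d(s)$ plus $ts$ times a nonnegative multiple of a kernel of the same
kind in dimension $n-1$. Here $d(t)=\det(I+tB)$ with
$B+B^{\T}\succeq0$, so $d\in\mathcal H_n$. Since
$t\mathcal H_{n-1}\subset\mathcal H_n$, induction places the coefficient
matrix of the kernel in $\mathcal K_n$. A decomposition into stable
polynomials is thus already implicit in their proof. Conversely, for a
Hurwitz $p$ of degree $n-1$, take a real normal $B$ of order $n-1$ with
$\det(I+tB)=p(t)/p_0$. Then $C=B\oplus0$ and $x=e_n$ give the coefficient
matrix $pp^{\T}/p_0^2$.
\end{remark}

\section{Growing order: a completely positive face}
\label{sec:hardness}

Let $m\geq2$ and $n=2m+1$. Split $p\in\R^n$ as
\[
  p(s)=E(s^2)+sO(s^2),
  \qquad \deg E\leq m,\quad\deg O\leq m-1.
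\]
With $W(t):=\prod_{j=1}^m(t+j)$, define
\[
  r_j:=\frac{O(-j)}{W'(-j)}\quad(1\leq j\leq m),
  \qquad
  R:=E-O(1)W.
\]
The map $p\mapsto(r,R)$ is a linear bijection from $\R^n$ onto
$\R^m\times\R^{m+1}$.

\begin{lemma}
  \label{lem:residues}
  If $R=0$ and all $r_j\geq0$, then $p\in\mathcal H_n$. Conversely, every
  $p\in\mathcal H_n$ satisfies
  \[
    r_j\geq-3m^{2m}\lVert R\rVert_1,
    \qquad1\leq j\leq m.
  \]
\end{lemma}

\begin{proof}
For the first assertion we may assume $r\neq0$. The partial fraction
expansion $O(t)/W(t)=\sum_jr_j/(t+j)$ gives $O(1)>0$ and
\[
  \frac{p(s)}{W(s^2)}=O(1)+\sum_{j=1}^m\frac{r_j}{s+j/s}.
\]
The right-hand side has positive real part on $\mathbb{C}_+$, and the
leading coefficient of $p$ is $O(1)$. Hence $p\in\mathcal H_n$.

Now let $p\in\mathcal H_n$ and put $c:=O(1)=\lVert O\rVert_1$. If $c=0$,
then $r=0$, so assume $c>0$. For real $\omega$ we have
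$\operatorname{Re}\bigl(p'(i\omega)\overline{p(i\omega)}\bigr)\geq0$. This
follows from the partial fraction expansion of $p'/p$ when $p$ is
Hurwitz, and by continuity in general. For $\omega=\sqrt j$ it reads
\[
  E(O-2jO')+2jE'O\geq0,
\]
where all polynomials are evaluated at $t=-j$. Substituting $E=cW+R$
yields
\[
  2jc\,W'(-j)^2r_j\geq-(RO-2jRO'+2jR'O).
\]
At $t=-j$ we have
\begin{align*}
  |R|&\leq m^m\lVert R\rVert_1,&
  j|R'|&\leq m^{m+1}\lVert R\rVert_1,\\
  |O|&\leq m^{m-1}c,&
  j|O'|&\leq m^mc.
\end{align*}
Hence $2jc\,W'(-j)^2r_j\geq-5m^{2m}c\lVert R\rVert_1$. The claim follows
because $W'(-j)$ is a nonzero integer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
The quadratic form $\lVert R\rVert_2^2$ in $p$ is nonnegative, so it
exposes a face of $\mathcal K_n$. This face consists of the sums of
$pp^{\T}$ with $p\in\mathcal H_n$ and $R=0$. By
Lemma~\ref{lem:residues}, these $p$ are exactly the vectors with $R=0$
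and $r$ entrywise nonnegative. The first assertion follows.

For the second, take a graph with $m$ vertices, adjacency matrix
$A_{\mathcal G}$ and independence number $\alpha$, and an integer $k$ with
$2\leq k\leq m$. Deciding whether $\alpha\geq k$ is NP-hard. Let
$\mathbf 1$ be the all-ones vector, and define $Z$ and $M$ by
\begin{align*}
  Z&:=(2k-1)(I+A_{\mathcal G})-2\,\mathbf 1\mathbf 1^{\T},\\
  p^{\T}Mp&:=r^{\T}Zr+72m^{4m+6}\lVert R\rVert_2^2.
\end{align*}
The rational matrix $M$ can be computed in polynomial time. We show that
it is valid if and only if $\alpha<k$.

If $\alpha\geq k$, let $r$ be the indicator vector of an independent set
of size $k$, and let $R=0$. Then $p\in\mathcal H_n$ and
$p^{\T}Mp=-k<0$.

Suppose that $\alpha<k$. By \citet{MotzkinStraus1965}, every nonnegative
vector $u$ satisfies
$u^{\T}(I+A_{\mathcal G})u\geq\lVert u\rVert_1^2/\alpha$, and hence
\[
  u^{\T}Zu\geq\frac{\lVert u\rVert_1^2}{k-1}
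  \geq\frac{\lVert u\rVert_1^2}{m}.
\]
Let $p\in\mathcal H_n$, and let $\mu$ and $\nu$ be the $1$-norms of the
positive and negative parts of $r$. Since $|Z_{ij}|\leq2m$,
\[
  r^{\T}Zr\geq\frac{\mu^2}{m}-4m\mu\nu\geq-4m^3\nu^2.
\]
Lemma~\ref{lem:residues} gives $\nu\leq3m^{2m+1}\lVert R\rVert_1$, and
$\lVert R\rVert_1^2\leq2m\lVert R\rVert_2^2$. Therefore $p^{\T}Mp\geq0$,
and $M$ is valid by Theorem~\ref{thm:hull}.
\end{proof}

\section{The discrete-time Lyapunov equation}
\label{sec:discrete}

Let $\mathcal K_n^{\mathrm d}$ be the closed convex hull of the solutions
of
\begin{equation}
  X-A^{\T}XA=Q
  \label{eq:stein}
\end{equation}
over all real Schur stable controller companion matrices $A$ of order
$n$ and all real $Q\succeq0$. \citet{Wang2026} pass from
\eqref{eq:stein} to a continuous-time companion equation in a basis that
depends on $A$. To transfer a convex hull, one basis must serve for all
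$A$. The classical bilinear transformation of companion matrices
\citep{ShaneBarnett1974} provides it. Define the integer matrix $S$ by
\[
  (1-s)^{n-1}\,v\!\left(\frac{1+s}{1-s}\right)=Sv(s).
\]
It is nonsingular, since the polynomials $(1+s)^k(1-s)^{n-1-k}$ are
linearly independent.

\begin{theorem}
  \label{thm:discrete}
  A symmetric matrix $X$ belongs to $\mathcal K_n^{\mathrm d}$ if and
  only if $S^{\T}XS\in\mathcal K_n$. For $n\leq3$, this means that
  $X\succeq0$ and that $S^{\T}XS$ is entrywise nonnegative. For
  $n\geq4$, neither $\mathcal K_n^{\mathrm d}$ nor its dual cone is
  representable.
\end{theorem}

\begin{proof}
Set $H:=(A-I)(A+I)^{-1}$ and $B:=S^{-1}HS$. Let $z_i$ be the eigenvalues
of $A$, and put $s_i:=(z_i-1)/(z_i+1)$. The eigenvector $v(z_i)$ of $A$
is proportional to $Sv(s_i)$, so $Bv(s_i)=s_iv(s_i)$. If the $z_i$ are
distinct, it follows that $B$ is the companion matrix of
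$\prod_i(s-s_i)$. By continuity this holds in general. Thus $A\mapsto B$
is a bijection from the real Schur companion matrices onto the real
Hurwitz companion matrices.

The matrix $I-H=2(A+I)^{-1}$ is nonsingular, and $A(I-H)=I+H$. As in
\citet{Wang2026}, congruence by $(I-H)S$ shows that \eqref{eq:stein} is
equivalent to
\[
  YB+B^{\T}Y=-\tfrac12S^{\T}(I-H)^{\T}Q(I-H)S
\]
for $Y:=S^{\T}XS$. The new forcing runs through all
positive-semidefinite matrices when $Q$ does. Hence $X\mapsto S^{\T}XS$
maps the set of solutions of \eqref{eq:stein} onto $\mathcal L_n$. The
remaining assertions follow from Theorem~\ref{thm:main}.
\end{proof}

\begin{example}
For $n=2$,
\[
  S=\begin{bmatrix}1&-1\\1&1\end{bmatrix},
  \qquad
  (S^{\T}XS)_{12}=X_{22}-X_{11}.
\]
Thus $\mathcal K_2^{\mathrm d}=\{X\succeq0:X_{22}\geq X_{11}\}$. The sign
of $X_{12}$ is unrestricted, in agreement with the second-order
counterexample of \citet{Wang2026}.
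\end{example}

\section{Conclusion}
\label{sec:conclusion}

The linear inequalities shared by all companion Lyapunov solutions of
order $n$ are the homogeneous quadratic inequalities shared by all
Hurwitz polynomials of degree $n-1$. Up to order three, positive
semidefiniteness and entrywise nonnegativity generate all of them. From
order four on, no finite semidefinite system does, even for identity
forcing. The same threshold holds for the Stein equation with Schur
companion matrices and positive-semidefinite forcing.

Two questions are left open. The proof gives no estimate of the LMI size
needed to approximate $\mathcal K_4$ to a prescribed accuracy. It also
uses polynomials with lightly damped complex zeros, so it does not
decide what happens when $A$ is restricted to have real spectrum.

\end{document}
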